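# Hessian Dissimilarity Amplifies Gaussian Noise: The Cost of Locating the Minimizer When the Server Loss Has Few Flat Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning often add Gaussian noise to their gradients. Under $\delta$-Hessian similarity, the server knows the curvature of the objective up to $\delta$, so it may hope to discount noise in strongly curved directions. We study how far this is possible when the goal is squared distance $\varepsilon$ to the minimizer of a $\mu$-strongly convex objective on $\mathbb R^d$, with $\delta\ge4\mu$. Let the server loss be quadratic, with $k\ge1$ eigenvalues at most $\delta$ and the other eigenvalues $\lambda_i$ at least $2\delta$. Let the noise have variance $s^2$ per coordinate. For small $\varepsilon$, every randomized method needs
$$
\Omega\Big(\frac{s^2}{\varepsilon}\Big(\frac{k}{\mu^2}+\frac{\delta}{\mu}\sum_{i>k}\frac1{\lambda_i^2}\Big)\Big)
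$$
client contacts. The factor $\delta/\mu$ is absent from the classical asymptotic rate, and it persists as $\varepsilon\to0$. We also give a method whose noise term matches the bound up to a factor $O(k\log^3(k\delta/\mu))$. Thus the optimal noise term is determined up to logarithms when $k$ is bounded.

## 1 Introduction

Training a model on data held by many devices leads to the problem
$$
\min_{w\in\mathbb R^d}\Big[r(w)=\frac1M\sum_{m=1}^M r_m(w)\Big],\qquad M\ge2. \tag{1}
$$
The server holds $r_1$ and the clients hold the other losses. We take $r$ to be $\mu$-strongly convex with minimizer $w_*$. The expensive operation is a *contact*, in which the server sends a point to one client and receives a gradient. Fewer contacts are needed when the losses satisfy Hessian similarity:
$$
\|\nabla^2r_m(w)-\nabla^2r(w)\|\le\delta\qquad\text{for all }m,w. \tag{2}
$$
Throughout, $\kappa=\delta/\mu\ge4$.

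Bylinkin, Degtyarev and Beznosikov [1] combine (2) with client sampling and with noise added for privacy. Suppose this noise is $N(0,s^2I_d)$. To reach $\|\hat w-w_*\|^2\le\varepsilon$, the guarantee for their method ASEG spends on the order of
$$
\frac{s^2}{\varepsilon}\cdot\frac d{\mu^2} \tag{3}
$$
contacts on the added noise. Similarity improves the other terms of their estimate, while (3) prices every direction as if its curvature were $\mu$.

The server often knows that most directions are more curved than that. Suppose $r_1$ is quadratic, with $k$ *flat* eigenvalues at most $\delta$ and *stiff* eigenvalues $\lambda_{k+1},\dots,\lambda_d\ge2\delta$. Put
$$
S=\sum_{i>k}\lambda_i^{-2}.
$$
The asymptotic theory of stochastic approximation suggests replacing $d/\mu^2$ in (3) by $\operatorname{tr}[\nabla^2r(w_*)^{-2}]$, which is at most $k/\mu^2+4S$.

In this paper we show that this replacement is impossible in general. If there is even one flat direction, the coefficient is at least of order $k/\mu^2+\kappa S$. For bounded $k$, this coefficient is attainable up to logarithms.

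## 2 Related Works

### 2.1 Distributed Methods under Similarity

The use of (2) goes back to DANE [2]. With exact gradients, the optimal number of rounds is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ [3, 4]. Client sampling is treated in [5, 6], and lower bounds under partial participation appear in [6, 7]. Recent papers give sharp rates for Local SGD [8] and SCAFFOLD [9]. In [8], the leading statistical term of the lower bound comes from a separate mean estimation block and does not involve $\delta$.

### 2.2 Privacy Noise

Gaussian perturbation of gradients is a standard privacy mechanism [10]. Amid et al. [11] reduce its cost by using a loss on public data as a mirror map. The server loss plays a similar role here. As in [1], we take the noise level as given and do no privacy accounting.

### 2.3 Stochastic Optimization

Worst-case lower bounds for stochastic convex optimization are usually reductions from mean estimation [12]. For a fixed regular objective, averaged SGD has asymptotic covariance $s^2\nabla^2r(w_*)^{-2}$ [13], which is locally asymptotically optimal [14]. Finite-sample versions assume additional regularity of the Hessian [15, 16].

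The closest result we know is by Jiang and Pananjady [17]. They prove finite-sample local lower bounds given by the trace of the asymptotic covariance. They nearly attain these bounds, for large enough samples, under a Lipschitz Hessian and a regularity condition on the noise. Our bound concerns the class (2) and can exceed that trace by a factor of order $\kappa$. Vary et al. [18] obtain condition-number losses for SGD with a mismatched preconditioner, whereas our bound applies to all methods.

Several ingredients have precedents. Bumps narrower than the estimation error of a high-dimensional parameter are used in lower bounds for estimating functionals [19, 20]. Cutting planes on a small block of variables, with an inner solver on the large block, are used in [21]. Marsden et al. [22] observe that a noisy cut needs to be accurate only in the direction of the minimizer. The identity $\mathbb E\nabla f=0$ for stationary SGD is exploited in [23].

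## 3 Our Contribution

- **Lower bound.** For a quadratic server loss with at least one flat direction, Gaussian noise and small $\varepsilon$, every method needs $\Omega(s^2(k/\mu^2+\kappa S)/\varepsilon)$ contacts to reach squared distance $\varepsilon$ (Theorem 1). To our knowledge, the term $\kappa S$ is new.
- **Extensions.** The term $\kappa S$ persists as $\varepsilon\to0$ for a non-quadratic, $\mu$-strongly convex server loss whose Hessian at the origin has an eigenvalue at most $2\mu$ (Corollary 1). We also give a version for Lipschitz Hessians (Corollary 2).
- **Nearly matching method.** For a quadratic server loss with no eigenvalue in $(\delta,2\delta)$, the noise term of Algorithm 1 is within $O(k\log^3(k\kappa))$ of the lower bound (Theorem 2). This factor does not depend on $d$, $\varepsilon$ or the largest eigenvalue.

All results concern distance to the minimizer. We do not determine the optimal dependence on $k$.

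## 4 Cutting Planes in the Flat Directions

Let $r_1(w)=\frac12\langle Aw,w\rangle$ with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Write $w=(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$, $w_*=(x_*,y_*)$ and $\Lambda=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_d)$.

In a *round of size $B$* at $w$, the server contacts each client $\lceil B/(M-1)\rceil$ times. Averaging the replies and including its own gradient, it obtains
$$
G(w)=\nabla r(w)+\xi,\qquad \xi\sim N(0,v^2I_d),\quad 0<v^2\le s^2/B. \tag{4}
$$
This takes at most $B+M$ contacts. We write $G=(G_x,G_y)$.

**Procedure** $\mathrm{Relax}(x,\bar y)$

1. Set $y_0=\bar y$.
2. For $i=0,\dots,n-1$, set $y_{i+1}=y_i-\Lambda^{-1}G_y(x,y_i)$.
3. Return $g=G_x(x,y_n)$ and $y_n$.

Each evaluation of $G$ uses a fresh round of the current size $B$.

**Algorithm 1**

*Input:* a bound $R_0\ge\|w_*\|$ and an accuracy $\varepsilon\le R_0^2$.

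*Parameters:* $T=\lceil3k\ln(4000k\kappa)\rceil$, $n=\lceil16+\log_2\kappa\rceil$, $J=\lceil\frac12\log_2(2R_0^2/\varepsilon)\rceil$.

Start from $(\bar x,\bar y)=(0,0)$. For $j=0,\dots,J-1$:

1. Set $R=2^{-j}R_0$, $\ \beta=\dfrac{2^{j-J}}{30(T+1)}$ and $B=\dfrac{10^7s^2}{R^2}\Big(\kappa S+\dfrac{\ln(1/\beta)}{\mu^2}\Big)$.
2. Let $Q_0\subset\mathbb R^k$ be the ball of radius $2R$ around $\bar x$.
3. For $t=0,\dots,T-1$, let $x_t$ be the centroid of $Q_t$, obtain $g_t$ from $\mathrm{Relax}(x_t,\bar y)$, and set $Q_{t+1}=\{z\in Q_t:\langle g_t,x_t-z\rangle\ge0\}$.
4. Form the convex set
$$
Z=\Big\{z:\ \|z-\bar x\|\le R,\ \ \langle g_t,x_t-z\rangle\ge\mu\|x_t-z\|^2-\frac{\mu R^2}{128}\ \text{ for all }t<T\Big\}.
$$
5. If $Z\ne\emptyset$, replace $\bar x$ by its projection onto $Z$.
6. Replace $\bar y$ by the point $y_n$ returned by $\mathrm{Relax}(\bar x,\bar y)$.

*Output:* $\hat w=(\bar x,\bar y)$.

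Line 3 is the center-of-gravity method in the flat coordinates. A cut made close to $x_*$ may be wrong, so Line 4 selects the next center from relaxed constraints. No function values are needed.

## 5 Theoretical Analysis

We begin by fixing the class of problems and the cost measure.

**Assumption 1.** Each $r_m$ is twice continuously differentiable, $r$ is $\mu$-strongly convex, (2) holds with $\delta\ge4\mu$, and $\|w_*\|\le R_0$.

**Assumption 2.** The server loss is $r_1(w)=\frac12\langle Aw,w\rangle$, where $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $0\le\lambda_1\le\dots\le\lambda_d$. An index $1\le k<d$ is fixed.

**Assumption 3.** A contact with client $m\ge2$ at $w$ returns $\nabla r_m(w)+\xi$, where $\xi\sim N(0,s^2I_d)$ is drawn afresh and $s>0$.

The noise is rotation invariant, so taking $A$ diagonal loses no generality.

**Definition 1.** Fix $r_1,M,\mu,\delta,s,R_0$, all known to the server. Let $\mathcal N(\varepsilon)$ be the least $N$ for which some randomized method makes at most $N$ contacts and guarantees
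$$
\mathbb P(\|\hat w-w_*\|^2\le\varepsilon)\ge9/10
$$
on every problem satisfying Assumption 1. Clients and points may be chosen adaptively, and computation on the server is free.

The counts in [1] are divided by $M$, while ours are not. The next proposition records the asymptotic benchmark.

**Proposition 1.** *Under Assumptions 1 and 2 with $\lambda_{k+1}\ge2\delta$, every $w$ satisfies $\operatorname{tr}[\nabla^2r(w)^{-2}]\le k/\mu^2+4S$.*

*Proof.* By Weyl's inequality, the $i$-th smallest eigenvalue of $\nabla^2r(w)$ is at least $\max\{\mu,\lambda_i-\delta\}$. For $i>k$ this is at least $\lambda_i/2$. ∎

Our main result shows that the true cost can be larger by a factor of order $\kappa$.

**Theorem 1.** *Let Assumptions 1–3 hold with $\lambda_k\le\delta\le\lambda_{k+1}$. For every $0<\varepsilon\le10^{-5}R_0^2$,*
$$
\mathcal N(\varepsilon)\ge10^{-6}\,\frac{s^2}{\varepsilon}\,\max\Big\{\frac k{\mu^2},\ \kappa S\Big\}.
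$$

The proof is in Appendix A. Its idea is as follows. After $N$ contacts, the stiff coordinates of the solution remain uncertain at scale $\eta\asymp s\sqrt{S/N}$. A perturbation supported within distance $\eta$ of them is almost invisible, and (2) allows it to have height of order $\delta\eta^2$. We stretch it along a flat direction to length $\sqrt\kappa\,\eta$. This preserves strong convexity and moves the minimizer by a constant fraction of that length.

**Remark 1.** The gradient similarity assumed in [1] does not remove the obstruction. In the hard problems, $\max_m\|\nabla r_m(w_*)\|^2=O(\varepsilon)$ as $\varepsilon\to0$. If $\lambda_1=\dots=\lambda_k=2\mu$, then all clients are also convex and $\sup_{m,w}\|\nabla r_m(w)-\nabla r(w)\|^2=O(\varepsilon)$. This is the case $\zeta=0$ of [1].

The same construction gives two extensions, proved in Appendix B.

**Corollary 1.** *Replace Assumption 2 by the following. The loss $r_1$ is $\mu$-strongly convex, and the eigenvalues of $A=\nabla^2r_1(0)$ satisfy $\lambda_1\le2\mu$ and $\lambda_k\le\delta\le\lambda_{k+1}$. Then $\mathcal N(\varepsilon)\ge10^{-6}s^2\kappa S/\varepsilon$ for all sufficiently small $\varepsilon$.*

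**Corollary 2.** *In the setting of Theorem 1, restrict Definition 1 to objectives with an $L_2$-Lipschitz Hessian. If also $\varepsilon\ge\mu^2/L_2^2$, then*
$$
\mathcal N(\varepsilon)\ge10^{-6}\,\frac{s^2S}{\varepsilon}\,\min\Big\{\kappa,\ \Big(\frac{L_2^2\varepsilon}{\mu^2}\Big)^{1/3}\Big\}.
$$

We now turn to the upper bound. Put $\ell=\ln(k\kappa)$.

**Theorem 2.** *Let Assumptions 1–3 hold with $\lambda_k\le2\delta\le\lambda_{k+1}$, and let $0<\varepsilon\le R_0^2$. With probability at least $9/10$, Algorithm 1 returns $\hat w$ with $\|\hat w-w_*\|^2\le\varepsilon$. It uses $O(k\ell^2\ln(2R_0^2/\varepsilon))$ rounds and*
$$
O\Big(Mk\ell^2\ln\frac{2R_0^2}{\varepsilon}+\frac{s^2}{\varepsilon}\Big(\frac{k\ell^3}{\mu^2}+k\ell^2\kappa S\Big)\Big)
$$
*contacts. The hidden constants are absolute.*

The proof is in Appendix D. Combining the two theorems gives the following.

**Corollary 3.** *Let Assumptions 1–3 hold with $\lambda_k\le\delta$ and $\lambda_{k+1}\ge2\delta$. There are absolute constants $c,C>0$ such that, for all sufficiently small $\varepsilon$,*
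$$
c\ \le\ \frac{\varepsilon\,\mathcal N(\varepsilon)}{s^2\,(k/\mu^2+\kappa S)}\ \le\ Ck\ell^3 .
$$

For example, take $k=1$, $\lambda_2=\dots=\lambda_d=2\delta$ and $d>\kappa^2$. The coefficients of $s^2/\varepsilon$ then have the following orders.

| Estimate | Coefficient |
|---|---|
| Asymptotic benchmark (Proposition 1) | $d/\delta^2$ |
| Optimal value, up to powers of $\ln\kappa$ | $d/(\delta\mu)$ |
| Guarantee for ASEG [1] | $d/\mu^2$ |

For this server, the noise term of [1] can be improved by a factor $\kappa$, up to logarithms, and no further.

## 6 Analysis of the Subproblem

Throughout this section, the assumptions of Theorem 2 hold. The procedure Relax approximately solves
$$
Y(x)=\arg\min_y r(x,y),\qquad \varphi(x)=r(x,Y(x)).
$$
Let $p=r-r_1$, whose gradient is $\delta$-Lipschitz. Then $Y(x)=-\Lambda^{-1}\nabla_yp(x,Y(x))$. Since $\|\Lambda^{-1}\|\le1/(2\delta)$, we get $\|Y(x)-Y(x')\|\le\frac12\|x-x'\|+\frac12\|Y(x)-Y(x')\|$. Hence
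$$
\|Y(x)-Y(x')\|\le\|x-x'\|,\qquad Y(x_*)=y_*. \tag{5}
$$

An error $u=y-Y(x)$ changes $\nabla_xr$ by at most $\delta\|u\|$. This estimate alone would lead to $\kappa^2S$ in place of $\kappa S$. We avoid the loss by comparing $(x,y)$ with a point that has the same error $u$.

**Lemma 1.** *For any $(x,y)$, with $u=y-Y(x)$,*
$$
\langle\nabla_xr(x,y),x-x_*\rangle\ge\mu\|x-x_*\|^2-\delta\|u\|^2+\langle\nabla_yr(x,y),\,y_*-Y(x)\rangle. \tag{6}
$$

*Proof.* For every $x'$ we have $\nabla_yr(x',Y(x'))=0$, and $\|\nabla^2_{yy}r-\Lambda\|\le\delta$ everywhere. Therefore
$$
\Big|r(x',Y(x')+u)-\varphi(x')-\tfrac12\langle\Lambda u,u\rangle\Big|\le\tfrac\delta2\|u\|^2 .
$$
Apply this at $x'=x$ and at $x'=x_*$. The quadratic terms cancel, so
$$
r(x,y)-r(x_*,y_*+u)\ge\varphi(x)-\varphi(x_*)-\delta\|u\|^2\ge\tfrac\mu2\|x-x_*\|^2-\delta\|u\|^2 .
$$
Strong convexity also gives
$$
r(x_*,y_*+u)-r(x,y)\ge\langle\nabla_xr(x,y),x_*-x\rangle+\langle\nabla_yr(x,y),y_*-Y(x)\rangle+\tfrac\mu2\|x-x_*\|^2 .
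$$
Adding the two inequalities proves (6). ∎

For fixed $x$, the last term of (6) is linear in $\nabla_yr$ with a deterministic coefficient. Its expectation nearly vanishes once the inner iteration is close to stationarity. This leads to the next lemma, proved in Appendix C.

**Lemma 2.** *Let $\|x-x_*\|\le3R$, $\|\bar y-y_*\|\le R$ and $0<\beta\le1/2$. Suppose that*
$$
2^n\ge2^{16}\kappa,\qquad v^2\Big(\kappa S+\frac{\ln(1/\beta)}{\mu^2}\Big)\le10^{-7}R^2. \tag{7}
$$
*With probability at least $1-3\beta$, the output of $\mathrm{Relax}(x,\bar y)$ satisfies*
$$
\langle g,x-x_*\rangle\ge\mu\|x-x_*\|^2-\frac{\mu R^2}{128},\qquad \|g\|\le15\sqrt k\,\delta R,\qquad\|y_n-Y(x)\|\le\frac R4. \tag{8}
$$

## 7 Conclusion

For a quadratic server loss with a bounded, nonzero number of flat directions and the other eigenvalues at least $2\delta$, we have determined the cost of Gaussian noise in locating the minimizer, up to logarithms of $\kappa$. Knowledge of the curvature reduces the noise term of ASEG. However, the stiff directions cost $\kappa$ times more than asymptotic theory predicts, because uncertainty in them can conceal a displacement in a flat direction. Whether the factor $k$ multiplying $\kappa S$ in Theorem 2 can be removed remains open.

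## Appendix A. Theorem 1

Given an objective $r$ with $\|\nabla^2r-\nabla^2r_1\|\le\delta$, give every client the loss
$$
r_m=r+\frac{r-r_1}{M-1},\qquad m\ge2. \tag{9}
$$
Then (1) and (2) hold. Since $r_1$ is known, a contact at $w$ is equivalent to observing
$$
\nabla r(w)+N(0,s_0^2I_d),\qquad s_0=\frac{M-1}Ms\ge\frac s2. \tag{10}
$$
We work with (10) and assume, by adding dummy contacts, that the method makes exactly $N$ queries.

We first need a small-ball estimate.

**Lemma 3.** *Let $h_1,\dots,h_q\ge h_0>0$, $\Sigma=\sum_{i=1}^qh_i^{-2}$, $\eta>0$ and $\alpha^2=32\eta^2/\Sigma$. Let $\omega$ be uniform on $\{\pm1\}^q$ and put $\theta_i=\alpha\omega_i/h_i$. Given $\omega$, draw $N\le s_0^2/(4\alpha^2)$ independent samples from $N(\alpha\omega,s_0^2I_q)$. Then every randomized function $\hat\theta$ of the samples satisfies*
$$
\mathbb P(\|\hat\theta-\theta\|\le\eta)\le\exp(-h_0^2\Sigma/8).
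$$

*Proof.* Let $P_\pm$ be the joint law of the $N$ observations of coordinate $i$ when $\omega_i=\pm1$. Their total variation distance is at most $\alpha\sqrt N/s_0\le1/2$. Hence there are probability measures $U,U_+,U_-$ with $P_\pm=\frac12U+\frac12U_\pm$.

We may therefore generate each coordinate's observations by tossing an independent fair coin, drawing from $U$ on heads and from $U_{\omega_i}$ on tails. Condition on the coins, the observations and the randomness of $\hat\theta$. The signs whose coins show heads remain independent and uniform. For each such $i$, at least one of the two signs gives $|\hat\theta_i-\theta_i|\ge\alpha/h_i$.

Put $t=h_0^2/\alpha^2$ and $D=h_0^2\Sigma$. Dropping the coordinates with tails and averaging over the coins, we obtain
$$
\mathbb E\,e^{-t\|\hat\theta-\theta\|^2}\le\prod_{i=1}^q\Big(1-\frac{1-e^{-h_0^2/h_i^2}}4\Big)\le\exp\Big(-\frac{1-e^{-1}}4D\Big).
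$$
Here we used $1-e^{-z}\ge(1-e^{-1})z$ on $[0,1]$. Since $t\eta^2=D/32$ and $\frac{1-e^{-1}}4-\frac1{32}>\frac18$, Markov's inequality finishes the proof. ∎

**The bump.** On $\mathbb R^d$, let $\chi(z)=(1-\|z\|^2)_+^3$ and $\Psi(z)=z_1\chi(z)$. Both are twice continuously differentiable. Inside the unit ball,
$$
\nabla\chi=-6(1-\|z\|^2)^2z,\qquad\nabla^2\chi=-6(1-\|z\|^2)^2I+24(1-\|z\|^2)zz^\top .
$$
Thus $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le6$, and the third derivative has norm at most $120$ there. By the product rule,
$$
\|\nabla\Psi\|\le3,\qquad\|\nabla^2\Psi\|\le10,\qquad\nabla^2\Psi\text{ is $138$-Lipschitz on }\mathbb R^d. \tag{11}
$$

**The hard family.** Let $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_1=2\mu$, $h_i\ge2\mu$ for $i\le k$, and $h_i=\lambda_i\ge\delta$ for $i>k$. Fix $K\in[1,\kappa]$ and set
$$
\rho=42\sqrt\varepsilon,\qquad\eta=\frac\rho{\sqrt K},\qquad a=\frac{\mu\rho^2}{20},\qquad\alpha^2=\frac{32\eta^2}S .
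$$
For $\omega\in\{\pm1\}^{d-k}$, put $\theta=\alpha\Lambda^{-1}\omega$ and $c_\omega=(0,\theta)$. For $b\in\{-1,0,1\}$, define
$$
f_{\omega,b}(w)=\tfrac12\langle H(w-c_\omega),w-c_\omega\rangle-b\,\psi_\omega(w),\qquad
\psi_\omega(x,y)=a\,\Psi\Big(\frac x\rho,\frac{y-\theta}\eta\Big).
$$
By (11), $\eta\le\rho$ and $\mu K\le\delta$, every vector $z=(z_x,z_y)$ satisfies
$$
|\langle\nabla^2\psi_\omega\, z,z\rangle|\le\frac\mu2\|z_x\|^2+\frac\delta2\|z_y\|^2,
\qquad
\|\nabla\psi_\omega\|\le\frac{3a}\eta\le\frac{3\delta\eta}{20}. \tag{12}
$$
In particular, $f_{\omega,b}$ is $\frac32\mu$-strongly convex.

On the line $c_\omega+\mathbb Re_1$, all partial derivatives of $f_{\omega,b}$ other than the first vanish. For $b=\pm1$, the first vanishes at $c_\omega+b\rho\tau e_1$ whenever
$$
40\tau=(1-\tau^2)^2(1-7\tau^2).
$$
By the intermediate value theorem, this equation has a root $\tau\in(1/41,1/40)$. The minimizer $w_{\omega,b}=c_\omega+b\rho\tau e_1$ therefore satisfies
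$$
b\,(w_{\omega,b})_1>\tfrac{42}{41}\sqrt\varepsilon,\qquad\|w_{\omega,b}\|^2=\rho^2\tau^2+32\eta^2\le6\cdot10^4\varepsilon. \tag{13}
$$

**Lemma 4.** *Let $N\le10^{-6}s^2KS/\varepsilon$. For every method making $N$ queries of the form (10), there are $\omega$ and $b\in\{\pm1\}$ such that $\mathbb P(b\,\hat w_1>0)\le0.52$ when $r=f_{\omega,b}$.*

*Proof.* Since $128\cdot42^2\cdot4<10^6$, we have
$$
N\le\frac{s_0^2KS}{128\cdot42^2\,\varepsilon}=\frac{s_0^2}{4\alpha^2}.
$$
Draw $\omega$ uniformly. Let $\mathbb P_b$ be the joint law of $\omega$, the random seed of the method and all replies when $r=f_{\omega,b}$.

Under $\mathbb P_0$, the reply at the $t$-th query $w^t=(x^t,y^t)$ is $Hw^t-(0,\alpha\omega)$ plus noise. After the known term $Hw^t$ is removed and the sign is changed, the replies are $N$ independent samples from $N(\alpha\omega,s_0^2I)$, together with pure noise in the $x$-block. Each $y^t$ is a randomized function of these samples. Lemma 3 with $h_0=\delta$ and $D=\delta^2S$ gives
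$$
\mathbb P_0(\|y^t-\theta\|\le\eta)\le e^{-D/8}\qquad\text{for every }t.
$$

The gradient $\nabla\psi_\omega(w^t)$ vanishes outside this event. On the event, (12) gives
$$
\|\nabla\psi_\omega(w^t)\|^2\le\frac{9\delta^2\eta^2}{400}\le\frac{D\alpha^2}{1400}.
$$
By the chain rule for relative entropy, for $b=\pm1$,
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=\sum_{t=1}^N\frac{\mathbb E_0\|\nabla\psi_\omega(w^t)\|^2}{2s_0^2}
\le\frac{N\alpha^2}{2s_0^2}\cdot\frac{De^{-D/8}}{1400}\le\frac{8/e}{11200}<\frac1{3000}.
$$
Pinsker's inequality bounds the total variation distance between $\mathbb P_0$ and $\mathbb P_b$ by $0.02$. Hence
$$
\mathbb P_1(\hat w_1>0)+\mathbb P_{-1}(\hat w_1<0)\le1.04 .
$$
One of the two terms is at most $0.52$. That term is an average over $\omega$, so the same bound holds for some $\omega$. ∎

**Proof of Theorem 1.** Take $h_i=2\mu$ for all $i\le k$, and take $K=\kappa$. Since $0\le\lambda_i\le\delta$ and $\delta\ge4\mu$, we have $|h_i-\lambda_i|\le\delta-2\mu$ for $i\le k$. Together with (12), this gives $\|\nabla^2f_{\omega,b}-A\|\le\delta$.

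By (9) and (13), the problems $r=f_{\omega,\pm1}$ satisfy Assumption 1. By (13), any output within distance $\sqrt\varepsilon$ of the minimizer has $b\,\hat w_1>0$. Lemma 4 now yields $\mathcal N(\varepsilon)\ge10^{-6}s^2\kappa S/\varepsilon$.

The other term is the classical mean estimation bound. Use
$$
r(x,y)=\mu\|x-\theta\|^2+\tfrac12\langle\Lambda y,y\rangle,\qquad\theta=\frac{\alpha\omega}{2\mu},\quad\omega\in\{\pm1\}^k,\quad\alpha^2=\frac{128\mu^2\varepsilon}k .
$$
Here $\|\theta\|^2=32\varepsilon$, and Assumption 1 holds. Each query amounts to one sample from $N(\alpha\omega,s_0^2I_k)$. Apply Lemma 3 with $h_0=h_i=2\mu$ and $\eta=\sqrt\varepsilon$. If $N\le s^2k/(2048\mu^2\varepsilon)$, the average success probability is at most $e^{-k/8}<9/10$. ∎

**Proof of Remark 1.** By (9), $\max_m\|\nabla r_m(w_*)\|=\|Aw_*\|=O(\sqrt\varepsilon)$.

Now suppose that the flat eigenvalues equal $2\mu$, so that $H=A$. In the first family, $\nabla r-\nabla r_1=-(0,\alpha\omega)-b\nabla\psi_\omega$, which is uniformly $O(\sqrt\varepsilon)$. Also, for $m\ge2$, the bound (12) gives $\nabla^2r_m=A-\frac M{M-1}b\nabla^2\psi_\omega\succeq0$. In the second family, $r-r_1$ is affine with slope $O(\sqrt\varepsilon)$. ∎

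## Appendix B. Corollaries 1, 2

**Proof of Corollary 1.** Rotate the coordinates so that $A$ is diagonal. Take $h_i=\max\{\lambda_i,2\mu\}$ and $K=\kappa$. Let $E$ be $r_1$ minus its second-order Taylor polynomial at the origin, and put $r=f_{\omega,b}+E$. Then
$$
\nabla^2r-\nabla^2r_1=H-A-b\nabla^2\psi_\omega .
$$
The matrix $H-A$ is supported on the flat block and lies between $0$ and $\mu I$. By (12), the right side has norm at most $\delta$.

Outside the support of $\psi_\omega$, we have $\nabla^2r\succeq\nabla^2r_1\succeq\mu I$. The support lies within $O(\sqrt\varepsilon)$ of the origin. For small $\varepsilon$, continuity gives $\|\nabla^2E\|\le\mu/2$ there, so $\nabla^2r\succeq\mu I$ on the support as well.

By strong convexity, the minimizer of $r$ is within $\|\nabla E(w_{\omega,b})\|/\mu=o(\sqrt\varepsilon)$ of $w_{\omega,b}$, uniformly in $\omega$ and $b$. For small $\varepsilon$, (13) thus gives $b\,(w_*)_1>\sqrt\varepsilon$ and $\|w_*\|\le R_0$. The server knows $E$, so queries to $r$ and to $f_{\omega,b}$ are equivalent. Lemma 4 applies. ∎

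**Proof of Corollary 2.** Use the first family in the proof of Theorem 1 with
$$
K=\min\{\kappa,(L_2^2\varepsilon/\mu^2)^{1/3}\}\ge1.
$$
By (11) and $\eta\le\rho$, the Hessian of $f_{\omega,b}$ is Lipschitz with constant at most
$$
\frac{138a}{\eta^3}=\frac{138}{840}\cdot\frac{\mu K^{3/2}}{\sqrt\varepsilon}\le L_2 .
$$
Lemma 4 gives the claim. ∎

## Appendix C. Lemma 2

Fix $x$ and let $F(y)=-\Lambda^{-1}\nabla_yp(x,y)$. This map is $\frac12$-Lipschitz and has fixed point $Y(x)$. The inner iteration is
$$
y_{i+1}=F(y_i)-\Lambda^{-1}\xi_i,
$$
where the $\xi_i\sim N(0,v^2I)$ are independent.

**Size of the error.** Put $u_i=y_i-Y(x)$. By (5), $\|u_0\|\le4R$. Since $\xi_i$ is centered and independent of $y_i$,
$$
\mathbb E\|u_{i+1}\|^2\le\tfrac14\mathbb E\|u_i\|^2+v^2S .
$$
With (7), this gives
$$
\mathbb E\|u_n\|^2\le16R^2\,4^{-n}+\tfrac43v^2S\le2\cdot10^{-7}R^2/\kappa. \tag{14}
$$
It also gives $\mathbb E\|u_1\|\le3R$, so $\mathbb E\|y_1-y_0\|\le7R$.

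**Mean of the stiff gradient.** The update implies
$$
\nabla_yr(x,y_n)=\nabla_yp(x,y_n)-\nabla_yp(x,y_{n-1})-\xi_{n-1}.
$$
Let $y'$ be the result of $n-1$ steps started at $y_0$ and driven by $\xi_1,\dots,\xi_{n-1}$. Then $y'$ has the same law as $y_{n-1}$. By contraction, $\|y_n-y'\|\le2^{1-n}\|y_1-y_0\|$. Hence
$$
\|\mathbb E\nabla_yr(x,y_n)\|=\big\|\mathbb E[\nabla_yp(x,y_n)-\nabla_yp(x,y')]\big\|\le14\,\delta R\,2^{-n}.
$$
Take expectations in (6), and use (14) and $\|y_*-Y(x)\|\le3R$. Since $2\cdot10^{-7}+42\cdot2^{-16}<10^{-3}$,
$$
\mathbb E\langle g,x-x_*\rangle\ge\mu\|x-x_*\|^2-10^{-3}\mu R^2. \tag{15}
$$

**Size of the flat gradient.** Using $\nabla r(w_*)=0$, $\lambda_k\le2\delta$ and (5), we have
$$
\|\nabla_xr(x,y_n)\|\le3\delta\|x-x_*\|+\delta\|y_n-y_*\|\le12\delta R+\delta\|u_n\|.
$$
Condition (7) implies $v\le\mu R$. Therefore
$$
\mathbb E\|g\|\le13\delta R+v\sqrt k\le14\sqrt k\,\delta R. \tag{16}
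$$

**Concentration.** Write all the noise used by Relax as $vW$, where $W$ is a standard Gaussian vector. Changing the $\xi_i$ by $\Delta_i$ changes $y_n$ by at most
$$
\frac1{2\delta}\sum_{i<n}2^{-(n-1-i)}\|\Delta_i\|\le\frac1\delta\Big(\sum_{i<n}\|\Delta_i\|^2\Big)^{1/2}.
$$
Thus $y_n$ is $(v/\delta)$-Lipschitz in $W$. The map $y\mapsto\nabla_xr(x,y)$ is $\delta$-Lipschitz. Including the noise of the last round, $g$ is $\sqrt2\,v$-Lipschitz in $W$.

An $L$-Lipschitz real function of $W$ exceeds its mean by more than $L\sqrt{2\ln(1/\beta)}$ with probability at most $\beta$ [25, Theorem 5.6]. Apply this to $-\langle g,x-x_*\rangle$, $\|g\|$ and $\|u_n\|$. By (7), $v\sqrt{\ln(1/\beta)}\le\mu R/3000$. The three deviations are therefore at most $\mu R^2/500$, $\delta R$ and $R/8$, respectively.

Combining these with (15), (16) and (14) proves (8). ∎

## Appendix D. Theorem 2

Suppose that a stage starts with $\|\bar x-x_*\|\le R$ and $\|\bar y-y_*\|\le R$. This holds for $j=0$.

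Every call of Relax in the stage is made within distance $3R$ of $x_*$. Condition (7) holds by (4) and the choice of $B$ and $n$. Apply Lemma 2 to each call, conditionally on the past. With probability at least $1-3\beta(T+1)$, the bounds (8) hold for all $T+1$ calls. We work on this event, on which $x_*\in Z$.

We claim that every $z\in Z$ satisfies $\|z-x_*\|\le R/4$. Suppose that some $z\in Z$ does not, and let $z^\circ=(z+x_*)/2$. Averaging the constraints for $z$ and $x_*$ gives, for every $t$,
$$
\langle g_t,x_t-z^\circ\rangle\ge\frac\mu2\big(\|x_t-z\|^2+\|x_t-x_*\|^2\big)-\frac{\mu R^2}{128}
\ge\frac\mu4\|z-x_*\|^2-\frac{\mu R^2}{128}>\frac{\mu R^2}{128}.
$$
Since $\|g_t\|\le15\sqrt k\,\delta R$, the ball of radius $R/(1920\sqrt k\,\kappa)$ around $z^\circ$ survives every cut. It also lies in $Q_0$. Hence
$$
\frac{\operatorname{vol}Q_T}{\operatorname{vol}Q_0}\ge(3840\sqrt k\,\kappa)^{-k}.
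$$

By Grünbaum's theorem [24], a hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of its volume on each side. Since $g_t\ne0$ almost surely, each $Q_t$ is a convex body, and
$$
\frac{\operatorname{vol}Q_T}{\operatorname{vol}Q_0}\le(1-1/e)^T\le e^{-T/3}\le(4000k\kappa)^{-k}.
$$
This contradiction proves the claim.

After Line 5, we therefore have $\|\bar x-x_*\|\le R/4$. After Line 6, (8) and (5) give $\|\bar y-y_*\|\le R/2$. The starting condition thus holds for the next stage.

The total failure probability is at most $\sum_{j<J}2^{j-J}/10<1/10$. On success,
$$
\|\hat w-w_*\|^2\le2\cdot4^{-J}R_0^2\le\varepsilon .
$$

It remains to count the contacts. Each stage has $(T+1)(n+1)=O(k\ell^2)$ rounds, and $J=O(\ln(2R_0^2/\varepsilon))$. In stage $j$, put $i=J-1-j$. Then $R^2>4^i\varepsilon/2$ and $\ln(1/\beta)=O(\ell+i)$. The round sizes $B_j$ therefore satisfy
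$$
\sum_{j<J}B_j=O\Big(\frac{s^2}\varepsilon\sum_{i\ge0}4^{-i}\Big(\kappa S+\frac{\ell+i}{\mu^2}\Big)\Big)=O\Big(\frac{s^2}\varepsilon\Big(\kappa S+\frac\ell{\mu^2}\Big)\Big).
$$
The number of contacts is at most $(T+1)(n+1)\sum_{j<J}(B_j+M)$, which is the stated bound. ∎
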